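\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\clr}{clr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\simplex}{\Delta^{n-1}}
\newcommand{\Oo}{\mathcal{Q}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\T}{^{\top}}

\begin{document}

\title{Fr\'echet Estimators on the Simplex from a Monotone Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Navas's results on the existence, uniqueness and influence of the Levi-Civita-Fr\'echet estimator on the probability simplex. In the central, Fisher-Rao case, the estimating equation asks that a unit vector be parallel to a weighted average of the square roots of the data, with weight $\theta/\sin\theta$ at angle $\theta$. The weight is at least one, which determines the support of the estimate and bounds the Lagrange multiplier from below. It increases with $\theta$, which gives uniqueness and stability in a single inequality. No curvature comparison, geodesic convexity, boundary analysis or M-estimation theory is used. The proof covers every law on the closed simplex with $n$ parts and bounds the gross-error sensitivity by $\pi\sqrt n$. The statements for flat, square-root and general metrics are proved as well.
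\end{abstract}

\section{Introduction}\label{sec:intro}

We study the problem of averaging observations that lie in the probability simplex
\[
\simplex=\Bigl\{p\in\R^n:\ p_i>0,\ \sum_{i=1}^np_i=1\Bigr\},\qquad n\ge2,
\]
or, like categorical observations, on its boundary. A potential on the simplex generates a divergence, and the divergence a Riemannian metric. Navas \cite{navas} proposes to estimate by minimizing the mean squared distance of that metric, and calls the minimizer the Levi-Civita-Fr\'echet (LCF) estimator. His main result, developed in Sections~3.4 and~3.6.4 of that paper and collected in Theorem~\ref{thm:main} below, describes its existence, uniqueness and influence function. The substantial case is the Fisher-Rao metric, where the estimator has no closed form and is nevertheless unique however dispersed the sample is.

The known route to uniqueness passes through curvature. In \cite{navas} it is deduced from the theorem of Afsari \cite{afsari}, which continues work of Karcher \cite{karcher} and Kendall \cite{kendall}, and also from the Hessian of squared distance together with geodesic convexity. The boundary is excluded by a divergent one-sided derivative, empty cells require passing to a face, and the perturbation formulas are taken from M-estimation theory. A later paper \cite[Thm.~4.6]{navasmest} carries the Hessian argument out for all laws on the open simplex. For hemispheres, existence and uniqueness are treated by Buss and Fillmore \cite{buss}, and interiority by Huckemann \cite{huckemann}. Most recently, Sch\"otz \cite{schoetz} has proved variance and Wasserstein contraction inequalities in $\mathrm{CAT}(\kappa)$ spaces, from a curved comparison and a quadruple inequality in which the factor $\theta/\sin\theta$ also occurs. His results are far more general than ours, and already give stability on an orthant with constants independent of the law.

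Our contribution is to replace this route, on the simplex, by two Euclidean lemmas of a few lines each. The first gives existence, the estimating equation and the support of the estimate together. The second compares the solutions for two laws: equal laws give uniqueness, and nearby laws give the control needed for the influence function and the central limit theorem. The ingredients are familiar. Viewing the mean as a zero of a vector field is Karcher's idea; the fixed-point form of the equation is used in computing spherical means \cite{khm}; and using the sign of a multiplier to draw a global conclusion on a sphere is the mechanism of the trust-region optimality conditions \cite{more}. What we add is their combination with the monotonicity of the weight. The remaining parts of the theorem already have short arguments in \cite{navas}; we prove them for completeness, with only small economies.

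Section~\ref{sec:metrics} introduces the metrics. Section~\ref{sec:lcf} states the theorem and proves the Fisher-Rao case, the other cases being in Appendix~\ref{app:rest}. Section~\ref{sec:appl} draws uniform bounds from the proof. Appendix~\ref{app:sym}, which is independent of the rest, shortens and corrects a secondary result of \cite{navas} on the symmetrized transport cost.

\section{Metric structures of the probability simplex}\label{sec:metrics}

Let $g$ be a smooth Riemannian metric on $\simplex$, with distance $d$. For a boundary point $x$, the distance $d(q,x)$ is measured along interior paths that start at $q$ and tend to $x$. We write $\log_qx$ for the initial velocity of a minimizing geodesic that goes from $q$ to $x$ in unit time, so that $\|\log_qx\|_g=d(q,x)$. The Euclidean norm is $|\cdot|$, and inequalities between vectors are read entrywise.

\subsection{The Fisher-Rao metric and its weight}

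The Fisher-Rao metric is $\sum_idp_i^2/p_i=|d(2\sqrt p\,)|^2$. Taking square roots maps the closed simplex onto
\[
\Oo=\{u\in\R^n:\ |u|=1,\ u\ge0\},
\]
and $g$ becomes four times the round metric. The shorter great-circle arc between two points of $\Oo$ consists of their positive combinations. Hence the completion of the simplex is $\Oo$, and for $u=\sqrt q$, $s=\sqrt x$ and $\theta=\arccos(u\cdot s)\in[0,\pi/2]$,
\begin{equation}\label{eq:dist}
d(q,x)=2\theta\le\pi,\qquad
\log_qx=\frac{2\theta}{\sin\theta}\,P_us,\qquad P_u=I-uu\T .
\end{equation}
Here the differential of $q\mapsto2\sqrt q$ identifies the tangent space isometrically with $u^\perp$. At boundary points, tangent spaces, logarithms and Hessians are those of the ambient sphere.

The weight in \eqref{eq:dist} is the elementary integral
\begin{equation}\label{eq:w}
w(t)=\int_0^\infty\frac{dr}{1+2tr+r^2}\quad(t>-1),\qquad
w(\cos\theta)=\frac{\theta}{\sin\theta},
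\end{equation}
as one sees by writing the denominator as $(r+\cos\theta)^2+\sin^2\theta$. Thus
\begin{equation}\label{eq:facts}
w\text{ is smooth and decreasing},\qquad 1\le w\le\pi/2\ \text{ on }[0,1].
\end{equation}
Differentiation shows that $\arccos^2t=2\int_t^1w$, and this formula extends $\arccos^2$ smoothly past $t=1$.

\subsection{The flat and the square-root metrics}

The other two metrics come from exponentially concave generators in the sense of Pal and Wong \cite{palwong}. The generator $\sum_i\pi_i\log p_i$, with weights $(\pi_i)\in\simplex$, and the generator $\log\sum_i\sqrt{p_i}$ give respectively
\begin{equation}\label{eq:others}
g^{\mathrm{flat}}=\sum_i\pi_i\frac{dp_i^2}{p_i^2}-\Bigl(\sum_i\pi_i\frac{dp_i}{p_i}\Bigr)^2,
\qquad
g^{\mathrm{sqrt}}=\frac{1}{4\sum_j\sqrt{p_j}}\sum_i\frac{dp_i^2}{p_i^{3/2}} .
\end{equation}
We take these formulas as definitions. The chart adapted to the first is the weighted centered log-ratio, $\clr_\pi(p)_i=\log p_i-\sum_j\pi_j\log p_j$. The chart adapted to the second is $y_i=p_i^{1/4}$, whose image is the positive part $\Sigma_+$ of $\Sigma=\{y\in\R^n:\sum_iy_i^4=1\}$.

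\section{Estimation by squared geodesic distance}\label{sec:lcf}

\subsection{The estimation problem}

For a Borel probability law $F$ on the closed simplex, let $R_F(q)=\E_F\,d(q,X)^2$, and let $T(F)$ be a minimizer of $R_F$ over the metric completion. The LCF estimator is $T(F_N)$, with $F_N$ the empirical law of the sample. The influence function is
\[
\IF(x)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\log_{T(F)}T(F_\varepsilon),
\qquad F_\varepsilon=(1-\varepsilon)F+\varepsilon\delta_x ,
\]
and $\sup_x\|\IF(x)\|_g$ is the gross-error sensitivity. At $q=T(F)$ we write $H$ for the covariant Hessian of $R_F$, and $\Omega=4\Cov_F(\log_qX)$.

\begin{theorem}[Existence, uniqueness and influence; after \cite{navas}]\label{thm:main}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item \emph{Fisher-Rao metric.} For every $F$, the risk has exactly one minimizer $q=T(F)$ on the closed simplex, and $q$ is the only solution of $\E_F\log_qX=0$. One has $q_i>0$ if and only if $F(X_i>0)>0$. With $\theta=d(q,X)/2$ and $U$ a unit vector along $\log_qX$,
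\begin{equation}\label{eq:H}
H=2\,\E_F\bigl[UU\T+\theta\cot\theta\,(I-UU\T)\bigr]\succeq\frac{2}{\sqrt n}\,I .
\end{equation}
For every $x$ in the closed simplex,
\begin{equation}\label{eq:IF}
\IF(x)=2H^{-1}\log_qx,\qquad
\|\IF(x)\|_g\le\frac{2\,d(q,x)}{\lambda_{\min}(H)},
\end{equation}
so the gross-error sensitivity is at most $2\pi/\lambda_{\min}(H)\le\pi\sqrt n$. Under independent sampling from $F$, $\sqrt N\log_qT(F_N)$ converges in law to $\mathcal N(0,H^{-1}\Omega H^{-1})$.

\item \emph{Flat metrics.} Let $g$ be the pullback of an inner product under a diffeomorphism $\Psi$ of $\simplex$ onto a vector space, and let $F$ be a law on $\simplex$ with $\E_F\|\Psi(X)\|^2<\infty$. The unique minimizer is $q=\Psi^{-1}(\E_F\Psi(X))$, with $H=2I$, and $\IF(x)=\log_qx$ is unbounded. All boundary points are at infinite distance. This applies to $g^{\mathrm{flat}}$ with $\Psi=\clr_\pi$.

\item \emph{Square-root metric.} In the chart $y$, the metric $g^{\mathrm{sqrt}}$ is the restriction to $\Sigma_+$ of $\bar g=4|dy|^2/|y|^2$, a smooth metric on the compact hypersurface $\Sigma$, with smooth curvature and positive injectivity radius. Minimizing geodesics of $\Sigma$ with endpoints in $\Sigma_+$ lie in $\Sigma_+$, so the two distances agree. The completion is the compact closure of $\Sigma_+$, and all boundary points are at finite distance.

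\item \emph{Arbitrary metrics.} If an observation is at infinite distance, then $R_{F_N}\equiv\infty$. If none is and the completion is compact, then $R_{F_N}$ extends continuously to the completion and attains its minimum there.

Call $x$ regular for $q\in\simplex$ if a minimizing geodesic joins them and $d(\cdot,x)^2$ is differentiable at $q$. Then $\grad_qd(\cdot,x)^2=-2\log_qx$. Formula \eqref{eq:IF} holds for regular $x$ whenever $q=T(F)$ is interior, $R_F$ is twice differentiable at $q$ with $H\succ0$, and $T(F_\varepsilon)\to q$. The last condition is automatic if the completion is compact and the minimizer of $R_F$ is unique. If almost every $x$ is regular, then $\E_F\log_qX=0$ and $2H^{-1}\log_qX$ has covariance $H^{-1}\Omega H^{-1}$.
\end{enumerate}
\end{theorem}

Part (a) includes the interior samples, categorical samples and empty cells of \cite{navas}, and adds the bounds in terms of $n$. The hypotheses of (d) spell out the regularity under which \cite{navas} differentiates the estimating equation. In variable curvature, $H$ can be evaluated by the classical Jacobi-field formula that \cite{navas} quotes from \cite{karcher}; no proof below needs it. The rest of this section proves (a), using only \eqref{eq:dist}--\eqref{eq:facts}, calculus and the ordinary central limit theorem.

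\subsection{Existence and uniqueness: the balance equation}\label{subsec:balance}

Put $S=\sqrt X$ and regard the risk as a function of $u=\sqrt q$. Then $R_F(u)=4\,\E_F\arccos^2(u\cdot S)$ is smooth on a neighbourhood of $\Oo$ in $\R^n$, and
\[
\nabla R_F(u)=-8\,m_F(u),\qquad m_F(u):=\E_F\bigl[w(u\cdot S)\,S\bigr].
\]
We call $u\in\Oo$ \emph{balanced} for $F$ if
\begin{equation}\label{eq:balance}
m_F(u)=\nu u\quad\text{for some }\nu\in\R .
\end{equation}
Since $\E_F\log_qX=2P_um_F(u)$ by \eqref{eq:dist}, this is the equation $\E_F\log_qX=0$. For interior $u$, dividing the $i$-th entry by $u_i$ gives the form used in \cite{navas}, namely $\E_F[(\theta/\sin\theta)\sqrt{X_i/q_i}\,]=\nu$.

\begin{lemma}[Existence and support]\label{lem:exist}
The risk attains its minimum on $\Oo$, and every minimizer is balanced. At every balanced point, $\nu\ge1/\sqrt n$, and $u_i>0$ if and only if $\E_FS_i>0$.
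\end{lemma}

\begin{proof}
A minimizer $u$ exists by compactness. Since $m=m_F(u)\ge0$, the curve $(u+tm)/|u+tm|$, $t\ge0$, stays in $\Oo$. Its initial velocity is $P_um$, so the risk has initial slope $-8|P_um|^2$ along it. Minimality forces $P_um=0$.

At any balanced point, \eqref{eq:facts} gives $\E_FS\le\nu u\le\frac\pi2\,\E_FS$. Summing the entries yields $\nu\sum_iu_i\ge\E_F\sum_iS_i\ge1$, while $\sum_iu_i\le\sqrt n$. Hence $\nu\ge1/\sqrt n$, and $u$ has the same support as $\E_FS$.
\end{proof}

\begin{lemma}[Uniqueness and stability]\label{lem:stab}
If $u$ is balanced for $F$ and $v$ is balanced for $G$, then
\begin{equation}\label{eq:stab}
|v-u|\le\sqrt n\,\bigl|m_G(u)-m_F(u)\bigr| .
\end{equation}
In particular, each law has only one balanced point.
\end{lemma}

\begin{proof}
Because $w$ is decreasing,
\[
\bigl(m_G(v)-m_G(u)\bigr)\cdot(v-u)
=\E_G\bigl[\bigl(w(v\cdot S)-w(u\cdot S)\bigr)(v\cdot S-u\cdot S)\bigr]\le0 .
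\]
Write $m_F(u)=\nu u$ and $m_G(v)=\nu'v$. As $u$ and $v$ are unit vectors,
\[
\frac{\nu+\nu'}{2}\,|v-u|^2=(\nu'v-\nu u)\cdot(v-u)
\le\bigl(m_G(u)-m_F(u)\bigr)\cdot(v-u).
\]
Now apply Cauchy-Schwarz and $\nu,\nu'\ge1/\sqrt n$. For the last claim take $G=F$.
\end{proof}

The two lemmas prove the assertions of (a) on existence, uniqueness, the estimating equation and the support. No second derivative has been taken so far.

\subsection{Robustness and efficiency: the linearized equation}\label{subsec:linear}

The derivative of $m_F$ at $u$ is $-B_F$, where
\[
B_F=-\E_F\bigl[w'(u\cdot S)\,SS\T\bigr]\succeq0 .
\]
For a unit vector $a\perp u$, the curve $u\cos(t/2)+a\sin(t/2)$ is a geodesic of unit Fisher-Rao speed. By the chain rule, the second derivative of $R_F$ along it at $t=0$ is $2\,a\cdot B_Fa+2\,u\cdot m_F(u)$. Thus, on $u^\perp$,
\begin{equation}\label{eq:HB}
H=2\,(\nu I+P_uB_FP_u),\qquad \nu=u\cdot m_F(u)=\E_F[\theta\cot\theta].
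\end{equation}
We have $P_uS=\sin\theta\;U$, and differentiating \eqref{eq:w} gives $-w'(\cos\theta)\sin^2\theta=1-\theta\cot\theta$. So \eqref{eq:HB} is the formula in \eqref{eq:H}, and the lower bound there is $\nu\ge1/\sqrt n$. The computation of \eqref{eq:HB} is valid at every $u$, balanced or not. It therefore also recovers the Hessian eigenvalues $2$ and $2\theta\cot\theta$ of a single squared distance, and the strict geodesic convexity of $R_F$ on the open simplex, where $\theta<\pi/2$.

\begin{proposition}[Linearization]\label{prop:lin}
Let $q=T(F)$ and $u=\sqrt q$. For any law $G$, put $\rho=|m_G(u)-m_F(u)|+\|B_G-B_F\|$, both matrices being evaluated at $u$. Then
\begin{equation}\label{eq:lin}
\log_qT(G)=2H^{-1}\,\E_G\log_qX+O(\rho^2),
\end{equation}
with a constant that depends only on $n$.
\end{proposition}

\begin{proof}
Let $v=\sqrt{T(G)}$, with multiplier $\nu'$, and let $z=P_uv$. Lemma~\ref{lem:stab} gives $v-u=O(\rho)$. Hence $1-u\cdot v=O(\rho^2)$, and so
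\[
v-u=z+O(\rho^2),\qquad \log_qT(G)=2w(u\cdot v)\,z=2z+O(\rho^2).
\]
Since $w'$ and $w''$ are bounded on $[0,1]$, Taylor's formula gives
\[
\nu'v=m_G(v)=m_G(u)-B_Gz+O(\rho^2)=m_G(u)-B_Fz+O(\rho^2).
\]
Taking norms shows that $\nu'=\nu+O(\rho)$. Applying $P_u$ then gives
\[
(\nu I+P_uB_FP_u)\,z=P_um_G(u)+O(\rho^2),
\]
that is, $Hz=\E_G\log_qX+O(\rho^2)$. Finally, $\|H^{-1}\|\le\sqrt n/2$.
\end{proof}

Both $m_G(u)$ and $B_G$ are $G$-averages of fixed bounded functions. For $G=F_\varepsilon$ we therefore have $\rho=O(\varepsilon)$, while $\E_G\log_qX=\varepsilon\log_qx$. Thus \eqref{eq:lin} proves \eqref{eq:IF}, and $d\le\pi$ bounds the sensitivity. For $G=F_N$ we have $\E\rho^2=O(1/N)$, so
\[
\sqrt N\log_qT(F_N)=\frac1{\sqrt N}\sum_{k=1}^N2H^{-1}\log_qX_k+o_P(1).
\]
The summands are independent, identically distributed, bounded and centered, with covariance $H^{-1}\Omega H^{-1}$. The central limit theorem completes the proof of (a). \qed

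\section{Applications: bounds uniform in the data law}\label{sec:appl}

\subsection{Finite contamination and finite samples}

The sensitivity bounds of \cite{navas,navasmest} depend on the law. Inequality \eqref{eq:stab} has a constant that does not, and it holds before any limit is taken. On $\Oo$, the Fisher-Rao distance is at most $\pi/\sqrt2$ times the Euclidean one. The vectors $w(u\cdot S)S$ are nonnegative and have norm at most $\pi/2$, so two averages of them differ by at most $\pi/\sqrt2$, and their total variance is at most $\pi^2/4$. For all laws $F$ and $K$, all $\varepsilon\in[0,1]$ and all $N$, it follows that
\[
d\bigl(T(F),\,T((1-\varepsilon)F+\varepsilon K)\bigr)\le\frac{\pi^2}{2}\sqrt n\,\varepsilon,
\qquad
\E\,d\bigl(T(F),T(F_N)\bigr)^2\le\frac{\pi^4n}{8N}.
\]

\subsection{Dependence on the number of parts}

The order $\sqrt n$ in Theorem~\ref{thm:main}(a) cannot be lowered; orthant examples serve a similar purpose in \cite{schoetz}. Let $n\ge3$, and let $S$ be uniform on the $n-1$ orthonormal vectors $e_1,\dots,e_{n-2},(e_{n-1}+e_n)/\sqrt2$. Their normalized sum $u$ is interior and balanced, with $\nu\le\pi/(2\sqrt{n-1})$. The unit vector $a=(e_n-e_{n-1})/\sqrt2$ is orthogonal to all of them, so $Ha=2\nu a$ by \eqref{eq:HB}. Therefore
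\[
\|\IF(e_n)\|_g\ge a\cdot\IF(e_n)=\frac{\sqrt2\,w(u_n)}{\nu}\ge\frac{2\sqrt2}{\pi}\sqrt{n-1}.
\]

\subsection{Outlook}

Lemma~\ref{lem:stab} relies on the loss being a convex function of one inner product. We know of no such representation for the square-root metric, and for that metric global uniqueness is claimed neither in \cite{navas} nor here.

\appendix
\section{Proofs for the remaining geometries}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The map $\Psi$ is an isometry, so $R_F(q)=\|\Psi(q)-\E_F\Psi(X)\|^2+\mathrm{const}$. This gives the minimizer, $H=2I$, and $\IF(x)=\Psi(x)-\E_F\Psi(X)$. The last vector is $\log_qx$ in the chart, and it is unbounded because $\Psi$ is onto. A path of finite length has bounded image under $\Psi$. It therefore stays in a compact subset of $\simplex$ and cannot tend to the boundary.

The map $\clr_\pi$ is a diffeomorphism onto $\{z:\sum_i\pi_iz_i=0\}$, with inverse $z\mapsto(e^{z_i}/\sum_je^{z_j})_i$. It pulls $\sum_i\pi_i\,dz_i^2$ back to the $\pi$-weighted variance of the $dp_i/p_i$, which is $g^{\mathrm{flat}}$.
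\end{proof}

The folding idea in the next proof is that of \cite{navas}. Folding first removes the need to distinguish tangential from transversal crossings.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Substituting $p_i=y_i^4$ in \eqref{eq:others} gives $\bar g$. The set $\Sigma$ is a compact regular level set that avoids the origin, so $(\Sigma,\bar g)$ is a compact smooth Riemannian manifold. Its curvature is thus smooth, its injectivity radius is positive, and minimizing geodesics exist.

Let $\gamma$ be a minimizing geodesic with endpoints in $\Sigma_+$. The Lipschitz path $\eta=(|\gamma_1|,\dots,|\gamma_n|)$ lies in $\Sigma$, has the same endpoints, and has the same speed almost everywhere. So it too is a minimizing geodesic, and in particular smooth. Suppose $\eta_i(t_0)=0$. Then $t_0$ is an interior time, and $\dot\eta_i(t_0)=0$ because $\eta_i\ge0$. The isometry $y_i\mapsto-y_i$ then fixes $\eta(t_0)$ and $\dot\eta(t_0)$, hence the whole geodesic. This gives $\eta_i\equiv0$, which is false at the endpoints. So $\gamma$ stays in $\Sigma_+$.

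Consequently $\Sigma_+$, with its own distance, is a metric subspace of the compact space $\Sigma$, and its completion is its closure. A boundary point is reached in finite length by projecting radially onto $\Sigma$ the segment that joins it to an interior point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Concatenating paths gives $d(q,x)\le d(q,q')+d(q',x)$. So $d(\cdot,x)$ is either identically infinite or $1$-Lipschitz, and in the second case it extends continuously to the completion. Both existence statements follow.

Let $x\ne q$ be regular. The gradient of $d(\cdot,x)$ at $q$ has norm at most $1$, and its inner product with the unit vector $\log_qx/d(q,x)$ is $-1$. It is therefore the negative of that vector, and $\grad_qd(\cdot,x)^2=-2\log_qx$. For $x=q$ both sides vanish. Near $q$ the difference quotients of $d(\cdot,X)^2$ are dominated by $2d(q,X)+1$. If almost every $x$ is regular, it follows that $\grad_qR_F=-2\,\E_F\log_qX$. This vanishes at an interior minimizer (at a minimizer over a submanifold, its tangential part does). The covariance formula is then the definition of $\Omega$.

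For the influence function, use normal coordinates $z$ at $q$, and put $\tau=\varepsilon/(1-\varepsilon)$ and $z_*=2\tau H^{-1}\log_qx$. Up to a term independent of $z$,
\[
\frac{R_{F_\varepsilon}}{1-\varepsilon}=R_F+\tau\,d(\cdot,x)^2
=\tfrac12\,(z-z_*)\cdot H(z-z_*)+o(|z|^2+\tau^2).
\]
Let $z_\varepsilon\to0$ be the coordinate of $T(F_\varepsilon)$. Comparing the values at $z_\varepsilon$ and $z_*$ gives $|z_\varepsilon-z_*|^2=o(|z_\varepsilon-z_*|^2+\tau^2)$. Hence $z_\varepsilon=z_*+o(\varepsilon)$, which is \eqref{eq:IF}. On a compact completion $R_{F_\varepsilon}\to R_F$ uniformly, so every limit point of $T(F_\varepsilon)$ minimizes $R_F$. If that minimizer is unique, then $T(F_\varepsilon)\to q$.
\end{proof}

\section{A rank argument for the symmetrized cost}\label{app:sym}

Navas also considers the cost
\[
D^{\mathrm{sym}}[p:q]=\log\Bigl(\frac1n\sum_i\frac{p_i}{q_i}\Bigr)+\log\Bigl(\frac1n\sum_i\frac{q_i}{p_i}\Bigr),
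\]
and separates it from the Bregman divergences $\psi(p)-\psi(q)-\nabla\psi(q)\cdot(p-q)$ and from the $\lambda$-logarithmic divergences $\lambda^{-1}\log(1+\lambda\nabla\phi(q)\cdot(p-q))-\phi(p)+\phi(q)$, $\lambda>0$. His proof computes the induced metric and the curvature of the induced connections. Counting dimensions is enough, and it reveals that the second exclusion needs $n\ge3$.

\begin{proposition}[Exclusion by rank]
$D^{\mathrm{sym}}$ is not a Bregman divergence in any smooth chart. It is a $\lambda$-logarithmic divergence for some $\lambda>0$ if and only if $n=2$.
\end{proposition}

\begin{proof}
Along the curve $p(t)\propto(e^t,1,\dots,1)$ we have $D^{\mathrm{sym}}[p(t):p(s)]=k(t-s)$, where
\[
k(t)=\log(e^t+n-1)+\log(e^{-t}+n-1)-2\log n .
\]
Suppose the cost is Bregman in a chart, in which the curve reads $c(t)$. The potential is then smooth, since the cost is, and applying $-\partial_t\partial_s$ gives $k''(t-s)=c'(t)\cdot(\nabla\psi\circ c)'(s)$. Every matrix $(k''(t_i-t_j))_{ij}$ thus has rank at most $n-1$. But $k''(0)>0$ and $k''$ vanishes at $\pm\infty$, so $n$ widely spaced points give rank $n$.

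Suppose the cost is $\lambda$-logarithmic. For each $q$, the function $p\mapsto e^{\lambda D^{\mathrm{sym}}[p:q]}$ is then $e^{-\lambda\phi}$ times an affine function. Such products form a vector space of dimension $n$, which is closed under pointwise limits. Fix $i\ne j$, and take $q$ proportional to the vector with $\varepsilon$ in place $i$, $1/\varepsilon$ in place $j$ and $1$ elsewhere. Then $n^2\varepsilon^2e^{D^{\mathrm{sym}}[p:q]}\to p_i/p_j$ as $\varepsilon\to0$, so the space contains all the functions $(p_i/p_j)^\lambda$. These are exponentials of distinct linear forms in log-ratio coordinates, hence linearly independent. Therefore $n(n-1)\le n$, that is, $n=2$.

For $n=2$, take $\lambda=\frac12$ and $\phi(p)=\log(p_1p_2)$, so that $e^{\lambda\phi}=\sqrt{p_1p_2}$ is concave. With $r_i=p_i/q_i$, both divergences equal $\log\bigl((r_1+r_2)^2/(4r_1r_2)\bigr)$.
\end{proof}

\end{document}
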